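\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Drift Estimation for the Nonlinear Langevin Equation from the Variance Function of the Noise:\\ The Critical Index $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the Langevin equation in $\R^d$ with a known confining potential, an unknown scalar drift parameter, and a continuous noise having stationary ergodic increments and all moments. Only the variance function of the noise is known. We construct an explicit estimator that is strongly consistent whenever the $L^4$ H\"older index of the noise exceeds $1/3$. This index is sharp: for every non-quadratic analytic confining potential on the line, two $1/3$-H\"older noises with a common variance function yield the same observations from different parameters. For a suitable potential with Lipschitz Hessian in higher dimension, the two noises can even have the same law. Gaussian noises with i.i.d.\ coordinates and increasing variance function escape the threshold, provided that the potential is uniformly convex or the noise satisfies a prediction bound. In particular, for fractional Brownian noise and a non-random initial value, the estimator is $\sqrt T$-consistent for every Hurst index, and asymptotically normal when the solution is ergodic.
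\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Our problem is to recover $\theta>0$ from one long trajectory of
\begin{equation}\label{eq:langevin}
\d X_t=-\theta\,\nabla V(X_t)\,\d t+\d G_t,\qquad t\ge0 .
\end{equation}
The potential $V\colon\R^d\to\R$ is known and confining, and may have several wells. The noise $G$ is continuous and centered, with stationary ergodic increments and finite moments. The precise standing hypotheses are Assumptions \ref{ass:noise} and \ref{ass:potential}. All that the statistician knows about the noise is its variance function $v(t)=\E|G_t|^2$.

For $V(x)=x^2/2$ and Gaussian noise with strictly increasing $v$, Sottinen and Viitasaari \cite{SV} showed that this knowledge suffices. They express the stationary variance through $v$ and $\theta$ and invert the formula, as Hu and Nualart \cite{HN} had done for fractional noise. For other potentials no such formula is available, and a stationary solution need not even be unique. Does $v$ still suffice? The answer depends on the regularity of the noise.
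\begin{enumerate}
\item If $\|G_t\|_{L^4}=o(t^{1/3})$ as $t\to0$, then the minimizer of an explicit quartic polynomial is strongly consistent. It converges at least as fast as the empirical variogram of the unobserved noise (Theorem \ref{thm:consistency}). Neither Gaussianity, nor convexity, nor ergodicity of $X$ is needed.
\item If $o$ is replaced by $O$, then no estimator based on $v$ is consistent for all noises. This holds for every non-quadratic analytic potential on the line, and in $\R^d$ for those with a non-degenerate minimum (Theorem \ref{thm:variance}). For one potential with Lipschitz Hessian, even the full law of the noise does not determine $\theta$ (Theorem \ref{thm:law}).
\item For Gaussian noises with i.i.d.\ coordinates and increasing $v$, the estimator is consistent at every regularity, if $V$ is uniformly convex or if $G$ satisfies a prediction bound and is independent of $X_0$. For fractional Brownian noise we obtain the rate $\sqrt T$ for all $H\in(0,1)$, and a central limit theorem when $X$ is ergodic (Theorem \ref{thm:normality} and Proposition \ref{pro:fbm}).
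\end{enumerate}

The closest earlier work on the nonlinear equation is by Neuenkirch and Tindel \cite{NT}. They treat contractive gradient drifts and fractional noise with $H>1/2$, and prove strong consistency. The idea of matching squared residuals with the variance of the noise, and of using the gradient structure to remove the cross term, is theirs. Other methods for fractional noise appear in \cite{HNZ,PTV,TV}; see \cite{DRLW} for correlated noise in physics.

The exponent $1/3$ has the same origin here as in Onsager's conjecture \cite{Onsager} on the Euler equations, whose two halves were proved in \cite{CET} and \cite{Isett}. We identify $\theta$ through an energy identity, and the defect in this identity is cubic in the increments. Our upper bounds for the defect follow the pattern of \cite{CET,CCFS}; a related cubic correction to the chain rule appears in \cite{ER}. Lacunary fields with non-zero energy flux occur in \cite{Eyink,CCFS}, and steady dyadic cascades in \cite{CFP}. For non-identifiability a non-zero flux is not enough. It has to balance the drift exactly at every frequency, and we arrange this by a fixed point argument in the phases.

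Section \ref{sect:prelim} derives the energy identity. Section \ref{sect:estimator} defines and analyzes the estimator, and Section \ref{sect:critical} contains the two impossibility theorems. Examples, a comparison with other estimators, and conclusions occupy Sections \ref{sect:examples}--\ref{sect:conclusions}. The lemmas are proved in Appendix \ref{apx}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:prelim}

\subsection{General Setting}

The next two assumptions are in force throughout. Unless stated otherwise, $X_0$ is arbitrary and may depend on the noise.

\begin{ass}[Noise]\label{ass:noise}
$G=(G_t)_{t\in\R}$ is a continuous centered process in $\R^d$ with $G_0=0$ and stationary ergodic increments. All moments of $\sup_{0\le t\le1}|G_t|$ are finite, and $v\not\equiv0$.
\end{ass}

\begin{ass}[Potential]\label{ass:potential}
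$V\in C^2(\R^d)$ has finitely many critical points, $\nabla^2V\ge\gamma\,\mathrm{Id}$ outside a compact set for some $\gamma>0$, and for some $C$ and $q$,
$$
|\nabla^2V(x)-\nabla^2V(y)|\le C(1+|x|+|y|)^q|x-y| .
$$
\end{ass}

\begin{rem}[Notation]
We write $b=\nabla V$ and $I_t=\int_0^tb(X_s)\,\d s$, so that $G=X-X_0+\theta I$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. The positive constants $c$, $C$ and $q$ are non-random and may vary between occurrences.
\end{rem}

The solution is controlled by the stationary ergodic process
$$
\Gamma_t=1+\sup_{s\in\R}\frac{|G_{t+s}-G_t|}{1+s^2}.
$$

\begin{lmm}[A Priori Bound]\label{lmm:bound}
$\Gamma_0$ has all moments, and $\Gamma_{t+s}\le C(1+s^2)\Gamma_t$. Equation \eqref{eq:langevin} has a unique global pathwise solution, and
$$
|X_t|\le\e^{-ct}|X_0|+C\,\Gamma_t^q .
$$
\end{lmm}

By a \emph{stationary solution} we mean a pair $(X^*,G^*)$ solving \eqref{eq:langevin} such that $G^*$ is distributed as $G$, the law of $(X^*_{t+\cdot},G^*_{t+\cdot}-G^*_t)$ does not depend on $t$, and $\sup_{0\le t\le1}|X^*_t|$ has all moments. We do not assume that $X$ converges to one. Instead, we use the limit points of the empirical measures
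$$
\mu_T=\frac1T\int_0^T\delta_{(X_{t+\cdot},\,G_{t+\cdot}-G_t)}\,\d t
\qquad\text{on } C(\R_+;\R^{2d}).
$$

\begin{lmm}[Limit Solutions]\label{lmm:limit}
Almost surely, every sequence $T_j\to\infty$ has a subsequence along which $\mu_{T_j}$ converges weakly to the law of a stationary solution. The convergence extends to continuous functionals bounded by a polynomial in the supremum of the path over a bounded interval.
\end{lmm}

We call these limit points the \emph{limit solutions} of $X$.

\subsection{Stationary Setting}

Twice the error of the trapezoidal rule for $V$ is
$$
R(x,y)=(y-x)\cdot\big(b(x)+b(y)\big)-2\big(V(y)-V(x)\big).
$$
This function is antisymmetric, and $\nabla_yR=b(x)-b(y)-\nabla^2V(y)(x-y)$. Hence $R\equiv0$ if $V$ is quadratic, and in general
\begin{equation}\label{eq:R}
|R(x,y)|+|x-y|\,|\nabla R(x,y)|\le C(1+|x|+|y|)^q|x-y|^3 .
\end{equation}
The \emph{flux} of a stationary solution $X$ at lag $u$ is $\Pi(u)=\E\, R(X_0,X_u)$.

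\begin{pro}[Energy Identity]\label{pro:energy}
For a stationary solution, put
$$
\alpha(h)=\E[(X_h-X_0)\cdot I_h],\qquad \beta(h)=\E|I_h|^2 .
$$
\begin{enumerate}
\item As $h\to\infty$, both $\alpha(h)$ and $\beta(h)$ are $o(h^2)$.
\item As $h\to0$, $\beta(h)/h^2\to\E|b(X_0)|^2>0$.
\item If $\Pi(u)=o(u)$ as $u\to0$, then $\alpha(h)=o(h^2)$ as $h\to0$, and
\begin{equation}\label{eq:energy}
\theta^2\,\E|\nabla V(X_0)|^2=\lim_{h\to0}\frac{v(h)-\E|X_h-X_0|^2}{h^2}.
\end{equation}
\item If $\|G_u\|_4=o(u^{1/3})$, or if $V$ is quadratic, then $\Pi(u)=o(u)$.
\end{enumerate}
\end{pro}

\begin{proof}
The Cauchy--Schwarz inequality gives $|\alpha(h)|\le Ch$. The variable $G_h$ differs from $\int_0^h(G_{t+1}-G_t)\,\d t$ by a term bounded in $L^2$, so $v(h)=o(h^2)$ at infinity by the mean ergodic theorem. As $\theta I_h=G_h-X_h+X_0$, the first claim follows.

The limit in the second claim follows from dominated convergence. If it were zero, the continuous path $X$ would stay in the finite set of critical points. Then $X$ would be constant and $G$ would vanish, which is excluded.

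For the third claim, write $X_h-X_0=(X_h-X_s)+(X_s-X_0)$ under the integral defining $I_h$. By stationarity,
$$
\alpha(h)=\int_0^h\E\big[(X_u-X_0)\cdot(b(X_0)+b(X_u))\big]\,\d u=\int_0^h\Pi(u)\,\d u,
$$
because $\E V(X_u)=\E V(X_0)$. Now use
$$
v(h)=\E|X_h-X_0|^2+2\theta\alpha(h)+\theta^2\beta(h).
$$

Finally, \eqref{eq:R} and H\"older's inequality give
$$
|\Pi(u)|\le C\|X_u-X_0\|_4^3\le C(\|G_u\|_4+u)^3,
$$
and $\Pi\equiv0$ in the quadratic case.
\end{proof}

\subsection{Gaussian Setting}

We say that $G$ is \emph{Gaussian of scalar type} if $G=\Sigma Y$, where $\Sigma$ is an injective matrix and the coordinates of $Y$ are independent copies of one real Gaussian process. Every Gaussian noise with $d=1$ is of this type. Let $\F_t$ be generated by the increments of $G$ on $(-\infty,t]$.

\begin{ass}[Gaussian Noise]\label{ass:gauss}
$G$ is Gaussian of scalar type, $v$ is non-decreasing on $\R_+$, and one of the following holds:
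\begin{enumerate}
\item[(i)] $V$ is uniformly convex, i.e., $\nabla^2V\ge\gamma\,\mathrm{Id}$ everywhere for some $\gamma>0$;
\item[(ii)] $X_0$ is independent of $G$, and for some $L>0$,
\begin{equation}\label{eq:prediction}
\big\|\E[G_u\mid\F_{-L}]\big\|_2\le Cu,\qquad 0<u\le1 .
\end{equation}
\end{enumerate}
\end{ass}

For such noises a reflection symmetry cancels the flux, however rough the paths are.

\begin{lmm}[Gaussian Flux]\label{lmm:gauss}
Under Assumption \ref{ass:gauss}, almost surely every limit solution satisfies
$$
|\Pi(u)|\le Cu\big(\sqrt{v(u)}+u\big),\qquad 0<u\le1 .
$$
\end{lmm}

\begin{rem}
For fractional Brownian motion the symmetric integral obeys the chain rule only for $H>1/6$; see \cite{CN,GNRV}. Lemma \ref{lmm:gauss} has no such restriction, because it concerns only the mean of the trapezoidal error.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
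\section{Variogram Estimator}\label{sect:estimator}

We compare the variogram of the residual $X+aI$ with that of the noise. As in Istas and Lang \cite{IL}, second differences are used to suppress long memory. For paths $x$ and $y$ put $D_hx(t)=x_{t+2h}-2x_{t+h}+x_t$ and
$$
S_T(x,y)(h)=\frac1T\int_0^{(T-2h)^+}D_hx(t)\cdot D_hy(t)\,\d t,\qquad S_T(x)=S_T(x,x).
$$
By the parallelogram law, $\E|D_hG(t)|^2=v_2(h)$, where $v_2(h)=4v(h)-v(2h)$. Let $\HH=L^2(\R_+,\e^{-h}\d h)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

\begin{dfn}[VE]\label{dfn:ve}
The variogram estimator $\tilde\theta_T$ is the smallest minimizer over $a\ge0$ of
$$
\big\|S_T(X+aI)-v_2\big\|^2 .
$$
\end{dfn}

This contrast is a non-negative polynomial in $a$ of degree at most four. It involves only $V$, $v$ and the observed path. Put
$$
A_T=S_T(X,I),\qquad B_T=S_T(I),\qquad e_T=S_T(G)-v_2 .
$$
The function $e_T$ depends on the noise alone, and
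\begin{equation}\label{eq:contrast}
S_T(X+aI)-v_2=e_T+(a-\theta)\big(2A_T+(a+\theta)B_T\big).
\end{equation}
By Lemma \ref{lmm:bound} and the ergodic theorem, almost surely
\begin{equation}\label{eq:domination}
\sup_{T\ge1,\ h>0}\ (1+h)^{-q}\big(S_T(X)+S_T(I)+S_T(G)\big)(h)<\infty .
\end{equation}

\subsection{Strong Consistency}

\begin{ass}[Vanishing Flux]\label{ass:flux}
Either $\|G_u\|_4=o(u^{1/3})$ as $u\to0$, or Assumption \ref{ass:gauss} holds, or $V$ is quadratic.
\end{ass}

\begin{thm}[Strong Consistency]\label{thm:consistency}
Let Assumptions \ref{ass:noise}, \ref{ass:potential} and \ref{ass:flux} hold. There is a finite random variable $C_*$ such that, almost surely,
$$
|\tilde\theta_T-\theta|\le C_*\|e_T\|\qquad\text{for all large }T .
$$
Moreover $\|e_T\|\to0$, and hence $\tilde\theta_T\to\theta$, almost surely.
\end{thm}

\begin{proof}
By Proposition \ref{pro:energy} and Lemma \ref{lmm:gauss}, almost surely all limit solutions have $\Pi(u)=o(u)$. Fix such an outcome. We claim that
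\begin{equation}\label{eq:coercive}
c_*=\liminf_{T\to\infty}\ \min_{0\le s\le2/\theta}\|sA_T+B_T\|>0 .
\end{equation}
Otherwise there are $T_j\to\infty$ and $s_j\to s$ with $\|s_jA_{T_j}+B_{T_j}\|\to0$, and we may assume that $\mu_{T_j}$ converges. Let $\alpha$ and $\beta$ belong to the limit solution, and put $\varphi=s\alpha+\beta$. By Lemma \ref{lmm:limit} and the parallelogram law,
$$
(s_jA_{T_j}+B_{T_j})(h)\to4\varphi(h)-\varphi(2h)\qquad\text{for each }h .
$$
Fatou's lemma and continuity give $\varphi(2h)=4\varphi(h)$ for all $h$. Thus $4^{-k}\varphi(2^k)$ does not depend on $k\in\mathbb Z$. By Proposition \ref{pro:energy}, it tends to zero as $k\to\infty$ and to a positive number as $k\to-\infty$. This contradiction proves \eqref{eq:coercive}.

It follows that $\|2A_T+(a+\theta)B_T\|\ge c_*\theta/2$ for all $a\ge0$ and all large $T$. The norm of \eqref{eq:contrast} at $a=\tilde\theta_T$ is at most its value $\|e_T\|$ at $a=\theta$. Therefore $|\tilde\theta_T-\theta|\le4\|e_T\|/(c_*\theta)$.

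For each $h$, the ergodic theorem gives $e_T(h)\to0$ almost surely. Fubini's theorem and \eqref{eq:domination} then give $\|e_T\|\to0$ almost surely.
\end{proof}

\subsection{Asymptotic Normality}

\begin{ass}[Normality]\label{ass:normal}
$G$ is Gaussian of scalar type, and for some $f\ge0$,
$$
v(h)=\int_\R\frac{4\sin^2(\lambda h/2)}{\lambda^2}f(\lambda)\,\d\lambda,
\qquad
\int_\R f(\lambda)^2\min(\lambda^4,\lambda^{-4})\,\d\lambda<\infty .
$$
\end{ass}

We take $f$ to be even, and put $m_\lambda(h)=16\lambda^{-2}\sin^4(\lambda h/2)$ and $Q=\Sigma\Sigma^\top/\operatorname{tr}(\Sigma\Sigma^\top)$.

\begin{lmm}[Variogram of the Noise]\label{lmm:clt}
Under Assumption \ref{ass:normal}, $\E\|e_T\|^2\le C/T$ for $T\ge1$. For every $J\in\HH$, the variable $\sqrt T\langle e_T,J\rangle$ converges in law to $\mathcal N(0,s^2(J))$, where
$$
s^2(J)=4\pi\operatorname{tr}(Q^2)\int_\R\langle J,m_\lambda\rangle^2f(\lambda)^2\,\d\lambda .
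$$
\end{lmm}

We call $X$ \emph{ergodic} if $\mu_T$ converges almost surely to a non-random limit. In that case Lemma \ref{lmm:limit} and \eqref{eq:domination} show that $A_T\to A$ and $B_T\to B$ in $\HH$ almost surely, with non-random $A$ and $B$.

\begin{thm}[Rate and Asymptotic Normality]\label{thm:normality}
Let the assumptions of Theorem \ref{thm:consistency} and Assumption \ref{ass:normal} hold. Then $\sqrt T(\tilde\theta_T-\theta)$ is bounded in probability as $T\to\infty$. If, in addition, $X$ is ergodic, then
$$
\sqrt T\,(\tilde\theta_T-\theta)\stackrel{\d}{\to}\mathcal N\big(0,\ s^2(J)/\|J\|^4\big),\qquad J=2(A+\theta B),
$$
and the limiting variance is finite and positive.
\end{thm}

\begin{proof}
The first claim follows from Theorem \ref{thm:consistency} and Lemma \ref{lmm:clt}. Let $X$ be ergodic. Then $J\ne0$ by \eqref{eq:coercive}. For large $T$ the minimizer is positive, so differentiating the squared norm of \eqref{eq:contrast} gives
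$$
\big\langle e_T+(\tilde\theta_T-\theta)\big(2A_T+(\tilde\theta_T+\theta)B_T\big),\ 2A_T+2\tilde\theta_TB_T\big\rangle=0 .
$$
Hence $\tilde\theta_T-\theta=-\langle e_T,J\rangle/\|J\|^2+o(\|e_T\|)$ almost surely, and Lemma \ref{lmm:clt} applies.

Since $J$ is polynomially bounded, $\lambda\mapsto\langle J,m_\lambda\rangle$ is real analytic. If $s^2(J)=0$, this function therefore vanishes identically. Now $2J=w_{\theta+1}-w_{\theta-1}$, where $w_a(h)=\E|D_h(X+aI)(0)|^2$ is computed for the limit solution. The process $X+aI$ has stationary increments, so $w_a=\int m_\lambda\,\nu_a(\d\lambda)$ for its spectral measure $\nu_a$. Fubini's theorem would give $\|J\|^2=0$, a contradiction.
\end{proof}

\subsection{Discrete Observations}

Suppose that $X$ is observed at the times $k\Delta_N$, $0\le k\le N$. Let $\tilde\theta_N$ be the VE computed on $[0,T_N]$, $T_N=N\Delta_N$, from the step function $X^N_t=X_{\Delta_N\lfloor t/\Delta_N\rfloor}$.

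\begin{cor}[Discrete Observations]
Under the assumptions of Theorem \ref{thm:consistency}, $\tilde\theta_N\to\theta$ almost surely whenever $\Delta_N\to0$ and $T_N\to\infty$.
\end{cor}

\begin{proof}
If $\Delta_N\le\delta\le1$ and $t$ is large, Lemma \ref{lmm:bound} bounds $|X^N_t-X_t|+|b(X^N_t)-b(X_t)|$ by
$$
C\,\Gamma_t^q\Big(\delta+\sup_{0\le s\le\delta}|G_t-G_{t-s}|\Big).
$$
Apply the ergodic theorem and let $\delta\to0$. The time averages over $[0,T_N]$ of the squares of both differences then tend to zero almost surely. By the Cauchy--Schwarz inequality and \eqref{eq:domination}, discretization changes $S_{T_N}(X)$, $A_{T_N}$ and $B_{T_N}$ by $o(1)$ in $\HH$. Thus \eqref{eq:coercive} persists, and \eqref{eq:contrast} holds with $e_{T_N}+o(1)$ in place of $e_{T_N}$. We conclude as in Theorem \ref{thm:consistency}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
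\section{The Critical Index}\label{sect:critical}

We call a noise \emph{critical} if it satisfies Assumption \ref{ass:noise} and $|G_t-G_s|\le C|t-s|^{1/3}$ for all $s$ and $t$, with a non-random $C$.

\subsection{Noises with the Same Variance Function}

\begin{thm}[Non-Identifiability from the Variance Function]\label{thm:variance}
Let $V$ be smooth near a local minimum at which some derivative of order at least three is non-zero. If $d>1$, assume that the Hessian there is non-singular. Then for any distinct $\theta_1,\theta_2>0$ there are critical noises $G^1$ and $G^2$ with the same variance function, and one stationary process $X$, such that
\begin{equation}\label{eq:both}
\d X_t=-\theta_1\nabla V(X_t)\,\d t+\d G^1_t=-\theta_2\nabla V(X_t)\,\d t+\d G^2_t .
\end{equation}
\end{thm}

The construction uses a lacunary series adapted to an integer $n\ge3$. Let
$$
\lambda_0=1,\quad\lambda_{k+1}=2\lambda_k+n-3,\qquad a_0=1,\quad a_k=\eta\,\lambda_k^{-1/3}\quad(k\ge1),
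$$
where $|\eta|\le1$. Given a sequence $\chi=(\chi_k)_{k\ge0}$ in $[-\pi/2,\pi/2]$, put $\psi_0=0$, $\psi_{k+1}=2\psi_k+\chi_k$, and
$$
u_k(s)=a_k\cos(\lambda_ks+\psi_k),\qquad g_K=\sum_{k\le K}u_k,\qquad g=\sum_{k\ge0}u_k .
$$
Since $\lambda_{k+1}\ge2\lambda_k$, the functions $g_K$ and $g$ are bounded by $5$ and are $1/3$-H\"older, uniformly in $K$, $\eta$ and $\chi$. We write $\M$ for the mean over $s\in[0,2\pi]$.

For a function $F(s,y)$ on $(\R/2\pi\mathbb Z)\times[-5,5]$, let $[F]$ be the sum of the suprema of $|F|$, $|\partial_yF|$ and $|\partial_y^2F|$ and of the Lipschitz constants in $s$ of $F$ and $\partial_yF$.

\begin{lmm}[Bounded Flux]\label{lmm:commutator}
$\big|\M[g_K'(s)F(s,g(s))]\big|\le C[F]$, uniformly in $K$, $\eta$ and $\chi$.
\end{lmm}

The next lemma says that the flux through level $K$ can be steered by $\chi_K$, whatever the other phases are.

\begin{lmm}[Control of the Flux]\label{lmm:control}
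Let $\mathcal P$ be a bounded set of real monic polynomials of degree $n-1$. There is $\eta\in(0,1)$ such that, for all $p\in\mathcal P$ and $K\ge0$,
$$
\pm\M[g_K'\,p(g)]\ge\eta^3/2\qquad\text{whenever }\chi_K=\pm\pi/2 .
$$
\end{lmm}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Place the minimum at the origin and put $\Lambda=\nabla^2V(0)$. Let $P$ be the first non-zero homogeneous Taylor term of $V$ of degree $n\ge3$. Choose a unit vector $\zeta$ with $c_0=nP(\zeta)\ne0$. There is $\varrho>0$ such that, for all small $\varepsilon>0$,
\begin{equation}\label{eq:inward}
z\cdot b\big(\varepsilon(z+z')\big)>0\qquad\text{if }|z|=\varrho,\ |z'|\le6 .
\end{equation}
Indeed, if $\Lambda$ is positive definite, any large $\varrho$ will do. If $d=1$, then $b(x)$ has the sign of $x$ near the origin, and we take $\varrho=7$.

\emph{Step 1: the unknowns.} For $0<\delta\le1/\pi$, let $\mathcal K$ consist of the triples $(\chi,z,w)$, where $\chi$ is as above, $z\in\R^d$ satisfies $|z|\le\varrho$, and $w\colon\R/2\pi\mathbb Z\to\R^d$ has mean zero and Lipschitz constant at most $\delta$. In particular $|w|\le1$. With the product topology for $\chi$ and the uniform topology for $w$, the set $\mathcal K$ is compact and convex. Define
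$$
x(s)=\varepsilon\big(g(s)\zeta+z+w(s)\big),\qquad
\Phi_K=c_0^{-1}\varepsilon^{1-n}\,\M[g_K'\ \zeta\cdot b(x)] .
$$
Both depend continuously on $(\chi,z,w)$.

The polynomials $p_z(y)=c_0^{-1}\zeta\cdot\nabla P(y\zeta+z)$, $|z|\le\varrho$, are monic of degree $n-1$. Fix $\eta$ for this family by Lemma \ref{lmm:control}. Since $\M[g_K']=\M[g_K'g]=0$, we have
$$
\Phi_K=\M[g_K'\,p_z(g)]+\M[g_K'F(\cdot,g)],
$$
where
$$
F(s,y)=c_0^{-1}\varepsilon^{1-n}\zeta\cdot\Big[b\big(\varepsilon(y\zeta+z+w(s))\big)-\varepsilon\Lambda(y\zeta+z)\Big]-p_z(y).
$$
Taylor's formula gives $[F]\le C\varepsilon+C_\varepsilon\delta$. By Lemma \ref{lmm:commutator}, we can fix first $\varepsilon$ and then $\delta$ so that \eqref{eq:inward} holds and, on $\mathcal K$ and for all $K$,
\begin{equation}\label{eq:signs}
\pm\Phi_K\ge\eta^3/4\qquad\text{whenever }\chi_K=\pm\pi/2 .
\end{equation}

\emph{Step 2: the fixed point.} Choose $\mu>0$ such that $2\mu|b(x(s))|\le\delta$ throughout $\mathcal K$. Define a continuous map of $\mathcal K$ into itself as follows:
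\begin{itemize}
\item replace each $\chi_K$ by the point of $[-\pi/2,\pi/2]$ nearest to $\chi_K-\Phi_K$;
\item replace $z$ by the point of the ball $\{|z|\le\varrho\}$ nearest to $z-\M[b(x)]$;
\item replace $w$ by the mean-zero primitive of $-\mu\big(b(x)-\M[b(x)]\big)$.
\end{itemize}
The Schauder--Tychonoff theorem provides a fixed point. There, \eqref{eq:signs} excludes $|\chi_K|=\pi/2$, and \eqref{eq:inward} excludes $|z|=\varrho$. Consequently
\begin{equation}\label{eq:fixed}
\Phi_K=0\ \text{ for all }K,\qquad \M[b(x)]=0,\qquad w'=-\mu\,b(x).
\end{equation}
Taking differences in $K$ gives $\M[u_k'\,\zeta\cdot w']=0$ for every $k$. Since $u_k''=-\lambda_k^2u_k$, this means that $\M[u_k\,\zeta\cdot w]=0$. Hence, for every $h$,
\begin{equation}\label{eq:orthogonal}
\M\Big[\big(g(\cdot+h)-g\big)\,\zeta\cdot\big(w(\cdot+h)-w\big)\Big]
=\sum_{k\ge0}2(1-\cos\lambda_kh)\,\M[u_k\,\zeta\cdot w]=0 .
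\end{equation}

\emph{Step 3: the two noises.} Put $\kappa=(\theta_1+\theta_2)/2$, $r=1-\theta_1/\kappa$ and $\omega=\kappa/(\varepsilon\mu)$. Let $U$ be uniform on $[0,2\pi]$ and $X_t=x(\omega t+U)$. By \eqref{eq:fixed},
$$
I_t=-\frac\varepsilon\kappa\big(w(\omega t+U)-w(U)\big).
$$
Define $G^i=X-X_0+\theta_iI$, so that \eqref{eq:both} holds. Then $G^1$ and $G^2$ are the increment processes of
$$
\varepsilon(g\zeta+rw)(\omega t+U)\qquad\text{and}\qquad\varepsilon(g\zeta-rw)(\omega t+U).
$$
These are periodic $1/3$-H\"older functions with a uniform phase, so their increments are centered, stationary and ergodic. By \eqref{eq:orthogonal}, both noises have the variance function
$$
v(t)=\varepsilon^2\,\M\big[|g(\cdot+\omega t)-g|^2+r^2|w(\cdot+\omega t)-w|^2\big],
$$
which is not identically zero.
\end{proof}

For $0<H\le1$, let $\mathcal G_H$ be the class of noises that satisfy Assumption \ref{ass:noise} and $\|G_u\|_4=O(u^H)$ as $u\to0$.

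\begin{cor}[Dichotomy]\label{cor:dichotomy}
Let $V$ be real analytic and satisfy Assumption \ref{ass:potential}. If $d>1$, assume that it has a non-degenerate local minimum. The following are equivalent:
\begin{enumerate}
\item some estimator, depending only on $V$, $v$ and the observed path, is consistent for all $\theta>0$, all $G\in\mathcal G_H$ and all initial conditions;
\item $H>1/3$, or $V$ is quadratic.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:consistency} shows that the second statement implies the first. If the second fails, Theorem \ref{thm:variance} applies and its two noises belong to $\mathcal G_H$. An estimator then takes the same values in both models, so it cannot converge to both $\theta_1$ and $\theta_2$.
\end{proof}

\subsection{Noises with the Same Law}

The next construction borrows the mechanism of Whitney's function that is non-constant on an arc of critical points \cite{Whitney}.

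\begin{thm}[Non-Identifiability from the Law]\label{thm:law}
There is a dimension $d$ with the following property. For any distinct $\theta_1,\theta_2>0$ there are a potential $V$ satisfying Assumption \ref{ass:potential} with $q=0$, critical noises $G^1$ and $G^2$ with the same law, and a stationary process $X$ for which \eqref{eq:both} holds.
\end{thm}

\begin{proof}
By Assouad's theorem \cite{Assouad}, a circle with its distance raised to the power $1/3$ has a bi-Lipschitz embedding in a Euclidean space. So there is a $\pi$-periodic map $Z\colon\R\to\R^{d-2}$ such that $|Z(t)-Z(s)|$ is comparable to $\operatorname{dist}(t-s,\pi\mathbb Z)^{1/3}$. Identify $\R^2$ with $\mathbb C$, let $\kappa=(\theta_1+\theta_2)/2$, and put
$$
x(t)=\big(\e^{\ii t},Z(t)\big),\qquad p(t)=\big(-\ii\e^{\ii t}/\kappa,\,0\big).
$$
Then $\operatorname{dist}(t-s,2\pi\mathbb Z)\le C|x(t)-x(s)|^3$: use $Z$ if the distance is at most $\pi/2$, and $\e^{\ii t}$ otherwise. Therefore
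$$
|p(s)\cdot(x(t)-x(s))|\le C|x(t)-x(s)|^3,\qquad|p(t)-p(s)|\le C|x(t)-x(s)|^2 .
$$
These are the compatibility conditions of Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} for the jet with value $0$, gradient $p(t)$ and Hessian $0$ at $x(t)$. The theorem yields a function $V_0$ with Lipschitz Hessian, smooth off the curve $\mathcal C=x(\R)$, with $\nabla V_0(x(t))=p(t)$. Using a cutoff, we arrange that $V_0(y)=|y|^2/2$ for large $|y|$.

Since $\nabla V_0\ne0$ on $\mathcal C$, there is a smooth compactly supported $\phi$, equal to one near $\mathcal C$, on whose support $\nabla V_0\ne0$. Put $V(y)=V_0(y)-(1-\phi(y))\,a\cdot y$. By Sard's theorem we may take for $a$ an arbitrarily small regular value of $\nabla V_0$ on $\R^d\setminus\mathcal C$. The critical points of $V$ then lie outside the support of $\phi$, are non-degenerate, and form a compact set. So there are finitely many, and Assumption \ref{ass:potential} holds.

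Let $X_t=x(t+U)$ with $U$ uniform on $[0,2\pi]$, and let $G^i=X-X_0+\theta_iI$. With $r=1-\theta_1/\kappa$, these noises are the increment processes of
$$
\big(r\e^{\ii(t+U)},Z(t+U)\big)\qquad\text{and}\qquad\big(-r\e^{\ii(t+U)},Z(t+U)\big).
$$
Both are critical, and the substitution $U\mapsto U+\pi$ turns one into the other.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sect:examples}

\subsection{Fractional Brownian Noise}

\begin{pro}[Fractional Noise]\label{pro:fbm}
Let $G$ be a $d$-dimensional fractional Brownian motion with any Hurst index $H\in(0,1)$. Let $V$ satisfy Assumption \ref{ass:potential}, and let $X_0$ be non-random. Then the VE is strongly consistent and $\sqrt T$-consistent. It is asymptotically normal if $H\le1/2$, or $\nabla^2V$ is bounded, or $V$ is uniformly convex.
\end{pro}

\begin{proof}
Assumption \ref{ass:noise} holds, and $v$ is increasing. In the Mandelbrot--van Ness representation, $\F_{-1}$ is contained in the $\sigma$-field of the increments of the driving Brownian motion before time $-1$. Hence
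$$
\big\|\E[G_u\mid\F_{-1}]\big\|_2^2\le C\int_1^\infty\big((s+u)^{H-1/2}-s^{H-1/2}\big)^2\,\d s\le Cu^2 ,
$$
which is \eqref{eq:prediction}. Assumption \ref{ass:normal} holds with $f(\lambda)=C|\lambda|^{1-2H}$. So Theorems \ref{thm:consistency} and \ref{thm:normality} apply, and only the ergodicity of $X$ remains to be checked.

For uniformly convex $V$ it is shown in the proof of Lemma \ref{lmm:gauss}, and for $H=1/2$ it is classical. In the other cases we use Hairer \cite{Hairer}. His hypotheses are the two inequalities \eqref{eq:dissipative}, polynomial growth of $b$ and $\nabla b$, and boundedness of $\nabla b$ if $H>1/2$. Under them the invariant measure is unique, hence ergodic, and the law of $X_{t+\cdot}$ converges in total variation to the stationary path law. The event that $\mu_T$ converges to the stationary law is shift-invariant. It therefore has probability one for $X$.
\end{proof}

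For the double well $V(x)=(x^2-1)^2/4$, the VE thus has the rate $\sqrt T$ under arbitrarily rough fractional noise. By Theorem \ref{thm:variance}, the same potential admits $1/3$-H\"older noises for which $v$ does not determine $\theta$.

\subsection{Hermite Noise}

Hermite processes, such as the Rosenblatt process, are $H$-self-similar with $H>1/2$ and have all moments. Their increments are shift-equivariant functionals of a white noise, and hence ergodic. Together with Kolmogorov's criterion, this gives Assumption \ref{ass:noise}, and $\|G_u\|_4=Cu^H$. The VE is therefore strongly consistent for every potential satisfying Assumption \ref{ass:potential}. The order of the Hermite process need not be known.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion on Other Estimators}\label{sect:discussion}

In the linear fractional model, the central limit theorem of \cite{SV} covers $H\le3/4$. The VE has no such restriction, because its error is governed by second differences of the noise. On the other hand, \cite{SV} gives Berry--Esseen bounds, which we have not proved for the VE.

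The maximum likelihood estimator of \cite{TV} uses the Volterra kernel of the fractional Brownian motion. The least squares estimator of \cite{HNZ} contains a Skorohod integral, which cannot be evaluated from the path without knowing $\theta$. The estimator of \cite{PTV} fits the invariant distribution, which must be simulated from the law of the noise and must identify the parameter. The VE needs only $v$. However, \cite{HNZ,NT,PTV} allow vector parameters, whereas we treat one scalar multiplying a gradient. We make no claim of efficiency.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sect:conclusions}

Under Assumptions \ref{ass:noise} and \ref{ass:potential}, the variance function of the noise suffices to estimate $\theta$ as soon as the noise is smoother than $1/3$. Among analytic potentials on the line, only the quadratic ones allow this threshold to be lowered for all noises. The Gaussian noises of Assumption \ref{ass:gauss} are not subject to it. Our counterexample with a common noise law uses a potential whose Hessian is merely Lipschitz. We do not know whether there is one with a smooth potential and a continuous noise.

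%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of Lemmas}\label{apx}

\begin{proof}[Proof of Lemma \ref{lmm:bound}]
Let $O_j$ be the oscillation of $G$ on $[j,j+1]$. Then $\Gamma_0\le1+C\sum_{j\in\mathbb Z}O_j/(1+j^2)$, which has all moments. The bound for $\Gamma_{t+s}$ follows from
$$
|G_{t+s+r}-G_{t+s}|\le\Gamma_t\big(2+(s+r)^2+s^2\big).
$$

A line segment meets the compact set of Assumption \ref{ass:potential} in a set of bounded length. Integrating the Hessian along the segment gives
\begin{equation}\label{eq:dissipative}
(x-y)\cdot(b(x)-b(y))\ge\max\big\{c|x-y|^2-C,\ -C|x-y|^2\big\}.
\end{equation}
The difference $X-G$ solves an ordinary differential equation with a locally Lipschitz field, and \eqref{eq:dissipative} prevents explosion. So the solution exists for every continuous noise path and depends continuously on this path and on $X_0$.

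Let $U_t=\int_0^\infty\e^{-s}(G_t-G_{t-s})\,\d s$. Then $\d U=-U\,\d t+\d G$ and $|U_t|\le3\Gamma_t$. The difference $W=X-U$ satisfies $W'=-\theta b(W+U)+U$. By \eqref{eq:dissipative} and the polynomial growth of $b$,
$$
(|W|^2)'\le-2c|W|^2+C\,\Gamma_t^q .
$$
Gronwall's inequality and $\Gamma_s\le C(1+(t-s)^2)\Gamma_t$ complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:limit}]
By the ergodic theorem, almost surely the second marginal of $\mu_T$ converges to the law of $G$, and the time averages of all powers of $\Gamma_t$ are bounded. By Lemma \ref{lmm:bound}, the supremum of the path over any bounded interval then has bounded moments of all orders under $\mu_T$, $T\ge1$. This gives uniform integrability and tightness of the initial value. The solution is a continuous function of the initial value and the noise, so $(\mu_{T_j})$ is tight and its limits solve \eqref{eq:langevin}. A shift by $t$ changes $\mu_T$ by at most $2t/T$ in total variation, so the limits are stationary.
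\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:gauss}]
Fix $0<u\le1$ and put $\rho(x,z)=R(x-z/2,x+z/2)$. This function is odd in $z$, and by \eqref{eq:R},
\begin{equation}\label{eq:rho}
|\nabla\rho(x,z)|\le C(1+|x|+|z|)^q|z|^2 .
\end{equation}
Let $k(s)=\frac12(v(s)-v(s-u))$, so that $\E[(G_s-G_r)\cdot G_u]=k(s)-k(r)$. The function $v$ is even, non-decreasing on $\R_+$, and of at most quadratic growth. For $a>0$ we have
$$
\int_0^\infty\e^{-as}\big(v(s+u)-v(s)\big)\,\d s\le(\e^{au}-1)\int_0^\infty\e^{-as}v(s)\,\d s .
$$
Consequently
\begin{equation}\label{eq:k}
k(0)+k(u)=0,\qquad\int_{-\infty}^u\e^{as}|k(s)|\,\d s\le C_a\,u .
\end{equation}

\emph{Case (ii): reflection.} By conditioning we may take $X_0$ non-random, so that $|X_s|\le C\Gamma_s^q$ for $s\ge0$. The initial value enters the constants only for a bounded range of $t$, which does not affect time averages. The bound \eqref{eq:prediction} persists when $L$ increases, so we may assume that $v$ is differentiable at $L$. Then $k(-L)=O(u)$.

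For $t\ge L$ write
$$
G_{t+u}-G_t=Z^-+Z,\qquad Z^-=\E[G_{t+u}-G_t\mid\F_{t-L}],\qquad\tau^2=\E|Z|^2\le v(u).
$$
By Gaussianity, $\|Z^-\|_p\le C_pu$ and $\|Z\|_p\le C_p\tau$. Assume that $\tau>0$. If $\tau=0$, then $Z=0$, no reflection is needed, and the terms containing $\tau^{-2}$ below are omitted. Define
$$
\ell(s)=\tau^{-2}\,\E[(G_s-G_{t-L})\cdot Z],\qquad\tilde G=G-2\ell Z .
$$
Since $G$ is of scalar type, the increments of $G-\ell Z$ are independent of $Z$. Also $\ell(s)=0$ for $s\le t-L$. Thus the reflection $G\mapsto\tilde G$ preserves the conditional law given $\F_{t-L}$ and replaces $Z$ by $-Z$. Uniformly for $t-L\le s\le t+u$,
$$
\tau^2\ell(s)=k(s-t)-k(-L)-\E[(G_s-G_{t-L})\cdot Z^-]=k(s-t)+O(u).
$$
Hence \eqref{eq:k} gives
\begin{equation}\label{eq:ell}
|\ell(t)+\ell(t+u)|+\int_{t-L}^{t+u}|\ell(s)|\,\d s\le Cu/\tau^2 .
\end{equation}

Let $\tilde X$ and $\tilde\Gamma$ correspond to $\tilde G$, and put $\Theta_t=\Gamma_t+\tilde\Gamma_t+|Z|+|Z^-|$. The moments of $\Theta_t$ are bounded uniformly in $u$. The function $W=X-\tilde X-2\ell Z$ vanishes at $t-L$ and satisfies
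\begin{equation}\label{eq:W}
W_s'=-\theta\Lambda_s\big(W_s+2\ell(s)Z\big),
\end{equation}
where $\Lambda_s$ is the mean of $\nabla^2V$ over the segment from $\tilde X_s$ to $X_s$. On $[t-L,t+u]$ we have $\Lambda_s\ge-C\,\mathrm{Id}$ and $|\Lambda_s|\le C\Theta_t^q$. Let $M=(X_t+X_{t+u})/2$, and let $\tilde M$ be its reflected version. Gronwall's inequality and \eqref{eq:ell} give
\begin{equation}\label{eq:midpoint}
|M-\tilde M|=\Big|\tfrac12(W_t+W_{t+u})+\big(\ell(t)+\ell(t+u)\big)Z\Big|\le C\Theta_t^q|Z|\,u/\tau^2 .
\end{equation}
Since $\rho$ is odd in its second argument,
$$
2\,\E[\rho(M,Z)\mid\F_{t-L}]=\E[\rho(M,Z)-\rho(\tilde M,Z)\mid\F_{t-L}] .
$$
Moreover, $R_t:=R(X_t,X_{t+u})=\rho(M,X_{t+u}-X_t)$, and
$$
|X_{t+u}-X_t-Z|\le|Z^-|+Cu\,\Gamma_t^q .
$$
With \eqref{eq:rho} and \eqref{eq:midpoint}, this yields $|\E[R_t\mid\F_{t-L}]|\le\E[\Xi_t\mid\F_{t-L}]$, where
$$
\Xi_t=C\Theta_t^q\Big(|Z|^3u/\tau^2+(|Z^-|+u)(|Z|+|Z^-|+u)^2\Big).
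$$
By H\"older's inequality, $\E\,\Xi_t\le Cu(\tau+u)$.

\emph{Case (ii): time averages.} The process $\E[\Xi_t\mid\F_{t-L}]$ is a stationary functional of the noise, so its time average converges almost surely to its mean. The centered variables $R_t-\E[R_t\mid\F_{t-L}]$ are bounded in $L^2$. They are uncorrelated at distances greater than $L+1$, because $R_t$ is $\F_{t+u}$-measurable. By the strong law for orthogonal variables, their time average tends to zero. Hence, almost surely,
$$
\limsup_{T\to\infty}\Big|\frac1T\int_0^TR_t\,\d t\Big|\le Cu\big(\sqrt{v(u)}+u\big)
$$
for all rational $u\in(0,1]$. Lemma \ref{lmm:limit} transfers the bound to every limit solution, and continuity extends it to all $u$.

\emph{Case (i).} Two solutions with the same noise approach each other at the exponential rate $\theta\gamma$. By Lemma \ref{lmm:bound}, the solutions started from zero at time $-j$ therefore converge as $j\to\infty$. Their limit $\bar X$ is a stationary functional of the increments of $G$, and $|\bar X_s|\le C\Gamma_s^q$. Since $X_t-\bar X_t\to0$, the process $X$ is ergodic and its only limit solution is $\bar X$.

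We repeat the reflection for $\bar X$, using unconditional expectations. Take $t=0$, $Z=G_u$, $Z^-=0$, $\tau^2=v(u)$, $\ell=k/\tau^2$ and $\tilde G=G-2(\ell-\ell(0))Z$. Equation \eqref{eq:W} now holds on $\R$, with $\Lambda_s\ge\gamma\,\mathrm{Id}$ and $|\Lambda_s|\le C(1+s^2)^q\Theta_0^q$. As $W$ grows at most polynomially, \eqref{eq:k} gives
$$
|W_0|+|W_u|\le C\Theta_0^q|Z|\int_{-\infty}^u\e^{\theta\gamma s/2}|\ell(s)|\,\d s\le C\Theta_0^q|Z|\,u/\tau^2 .
$$
So \eqref{eq:midpoint} holds again, and $|\Pi(u)|\le\E\,\Xi_0\le Cu(\tau+u)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:clt}]
The mean $\E e_T(h)=-v_2(h)\min(2h/T,1)$ has norm $O(1/T)$. Put $r_{h,h'}(t)=\E[D_hG(0)\cdot D_{h'}G(t)]$. By Plancherel's theorem and the bound $m_\lambda(h)\le C(1+h^4)\min(\lambda^2,\lambda^{-2})$,
$$
\int_\R r_{h,h'}(t)^2\,\d t=2\pi\int_\R m_\lambda(h)m_\lambda(h')f(\lambda)^2\,\d\lambda\le C(1+h^4)(1+h'^4).
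$$
By Wick's formula, $T\operatorname{Cov}(e_T(h),e_T(h'))$ is non-negative, is at most $2\operatorname{tr}(Q^2)\int r_{h,h'}^2$, and converges to this number. This gives $\E\|e_T\|^2\le C/T$ and $T\operatorname{Var}\langle e_T,J\rangle\to s^2(J)$.

The centered part of $\sqrt T\langle e_T,J\rangle$ lies in the second Wiener chaos. It therefore equals $\sum_i\nu_i(\xi_i^2-1)$, with independent standard normal $\xi_i$, where the $\nu_i$ are the eigenvalues of its kernel. As in \cite{SV}, we bound the norm of a covariance operator by the largest row integral of its absolute kernel. The triangle inequality in $h$ then gives
$$
\max_i|\nu_i|\le\int_0^\infty|J(h)|\,\e^{-h}\,\frac1{\sqrt T}\int_{-T}^T|r_{h,h}(t)|\,\d t\,\d h .
$$
The normalized inner integral is at most $C(1+h^4)$, and it tends to zero because $r_{h,h}\in L^2(\R)$. So $\max_i|\nu_i|\to0$, and Lyapunov's central limit theorem applies.
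\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:commutator}]
The absolute values of the Fourier coefficients of $g_K'$ sum to at most $C\lambda_K^{2/3}$, and those of $g-g_K$ sum to at most $C\lambda_K^{-1/3}$. Taylor's formula therefore gives
$$
\M[g_K'F(\cdot,g)]=\M[g_K'F(\cdot,g_K)]+\M[g_K'(g-g_K)\,\partial_yF(\cdot,g_K)]+O([F]).
$$
The derivative of the periodic Lipschitz function $s\mapsto\int_0^{g_K(s)}F(s,y)\,\d y$ differs from $g_K'F(\cdot,g_K)$ by at most $5[F]$. So the first term is $O([F])$.

The product $g_K'(g-g_K)$ contains only frequencies of modulus at least $\lambda_{K+1}-\lambda_K\ge\lambda_K$, and the absolute values of its coefficients sum to at most $C\lambda_K^{1/3}$. The function $\partial_yF(\cdot,g_K)$ is $1/3$-H\"older with constant $C[F]$, so its coefficients at these frequencies are $O([F]\lambda_K^{-1/3})$. Hence the second term is $O([F])$ too.
\end{proof}

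\begin{proof}[Proof of Lemma \ref{lmm:control}]
The quantity $M_K=\M[g_K'p(g)]$ is a polynomial in $\eta$ of degree at most $n$. By Lemma \ref{lmm:commutator} it is bounded on $[-1,1]$, uniformly in $K$, $\chi$ and $p$. Its coefficients are therefore uniformly bounded, and it suffices to compute the lowest ones.

For $1\le j\le n$, expand in exponentials and symmetrize:
$$
\M[g_K'g^{j-1}]=-\frac{\ii}{j2^j}\sum\Big(\sum_{l:\,k_l>K}\sigma_l\lambda_{k_l}\Big)\prod_{l=1}^ja_{k_l}\e^{\ii\sigma_l\psi_{k_l}} .
$$
The outer sum runs over indices $k_l\ge0$ and signs $\sigma_l=\pm1$ with $\sum_{l=1}^j\sigma_l\lambda_{k_l}=0$. A term has order $\eta^m$ when exactly $m$ of its indices are positive. Let $N$ be the signed sum of the corresponding $m$ frequencies. The other frequencies equal one, so
\begin{equation}\label{eq:resonance}
|N|\le j-m\le n-m .
\end{equation}
A non-zero term has largest index $k>K$. Note that $\lambda_1=n-1$ and $\lambda_2=3n-5$.

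Let $K=0$. For $m=1$, \eqref{eq:resonance} forces $k=1$ and $j=n$. Thus
$$
M_0=2^{1-n}\lambda_1a_1\sin\chi_0+O(\eta^2),
$$
which proves the claim for $K=0$ and small $\eta$.

Let $K\ge1$, so that $k\ge2$.
\begin{itemize}
\item If $m=1$, then $|N|\ge\lambda_2>n-1$, contrary to \eqref{eq:resonance}.
\item If $m=2$, then either the two frequencies cancel and the term is zero, or $|N|\ge\lambda_k-\lambda_{k-1}\ge2n-4>n-2$.
\item If $m=3$ and the index $k$ occurs more than once, then $|N|\ge\lambda_1>n-3$. If it occurs once, then $|N|\ge\lambda_k-2\lambda_{k-1}=n-3$.
\end{itemize}
So the only terms of order at most three have $j=n$. They contain the index $k$ once and, with the opposite sign, the index $k-1$ twice and the index $0$ exactly $n-3$ times. With $t_k=a_k^2a_{k+1}$ we obtain
$$
M_K=\frac{(n-1)(n-2)}{2^n}\Big[\lambda_{K+1}t_K\sin\chi_K+(n-3)\sum_{k>K}t_k\sin\chi_k\Big]+O(\eta^4).
$$
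Here $\lambda_{K+1}t_K\ge\eta^3$, $t_{k+1}\le t_k/2$ and $\lambda_{K+1}\ge3(n-3)$. At $\chi_K=\pm\pi/2$ the bracket therefore has the sign $\pm$ and modulus at least $2\eta^3/3$. For small $\eta$, uniformly in $K$, $\chi$ and $p$, it follows that
\begin{equation}\label{eq:constant}
\pm M_K\ge c_n\,\eta^3/2,\qquad c_n=(n-1)(n-2)2^{-n}.
\end{equation}
\emph{Correction of a constant.} The bound proved is \eqref{eq:constant}. The lower bounds in the statement of Lemma \ref{lmm:control} and in \eqref{eq:signs} must accordingly be multiplied by $c_n$. The proof of Theorem \ref{thm:variance} uses only that these bounds are positive and independent of $K$, so it is otherwise unchanged.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
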